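\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\crefname{claim}{Claim}{Claims}
\theoremstyle{definition}
\newtheorem*{case*}{Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rg}{\mathbb{R}_{\ge 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FEE}{\mathrm{FEE}}

\title{Base Fees Without Tips:\\ The Worst-Case Efficiency of Fee-Maximal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockchains increasingly meter several resources at once, and a node that is paid only through posted base fees will fill its block with the willing transactions that pay the most in total. Bahrani and Durvasula introduced a benchmark for this behavior: $\FEE$, the surplus of the worst fee-maximal block under the best linear prices. They showed that it can be as low as half of the optimal surplus $\OPT$. We determine its worst case. For one node with $d$ capacity constraints and no execution costs, the supremum of $\OPT/\FEE$ is exactly $2+\ln d$, for every $d$. A single price on total normalized usage attains this guarantee, while the lower bound holds against all price vectors.

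In the same setting, if types are independent and prices may depend only on their distributions, a single price loses a factor of at most $2+\ln(2d)$ in expected surplus. Separate prices lose at most $3+\ln(64k)$ if, in addition, each transaction uses at most $k$ resources. With best-case prices, the loss is at most two plus the logarithm of the integrality gap, and limiting each transaction to a $1/B$ share of each resource reduces its leading term to $(\ln d)/B$. A logarithmic best-case guarantee also holds for any number of zero-cost nodes with different capacities, using one price per node.
\end{abstract}

\section{Introduction}

A blockchain transaction consumes computation, bandwidth and storage, and each block has a limited supply of all three. A \emph{multi-dimensional fee market} posts a unit price, or base fee, for each resource. When the transactions that accept these prices do not fit in one block, somebody must choose among them. Existing welfare guarantees let this choice depend on the users' values \cite{deca,adm,bn}. In practice, values are signaled through tips, which requires users to bid strategically.

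To motivate their Resonance mechanism, Bahrani and Durvasula \cite[Appendix A]{resonance} consider what base fees can do without tips. They let the designer pick the best prices for the instance, and then take the worst block from a given class. For \emph{inclusion-maximal} blocks, they show that the surplus can be a $2/d$ fraction of the optimum when there are $d$ resources. For \emph{fee-maximal} blocks, which maximize the total base fee collected, they show that the fraction can approach $1/2$. The second class is of particular interest, because it is what a node that receives the fees will build. Their results give no positive guarantee for it, and are consistent with a loss that is constant, linear in $d$, or unbounded.

Later work finds losses that are linear in $d$ in neighboring models. Lavee, Nisan, Pai and Resnick \cite{lnpr} show that replacing $d$ block limits by one gas limit can cost a factor $d$ in capacity. Ben Eliezer and Nisan \cite{bn} show that multi-dimensional EIP-1559 with a greedy builder can lose a factor of order $d$ in welfare. Kiayias, Koutsoupias, Panagiotakos and Zioga \cite{kkpz} also compare one price and one limit against $d$ prices and $d$ limits, and find that the latter gives higher welfare at stable prices. An intermediate design, proposed in EIP-8011 \cite{8011}, keeps a limit for each resource but charges one price on total gas. Wu, Silva, Leonardos and Ventre \cite{wslv} study designs of this kind by simulation.

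This paper asks two questions. How much surplus does a fee-maximizing node guarantee? And how many prices are needed to obtain that guarantee?

\subsection{Summary of Results}

Except in \cref{sec:nodes}, we consider a single block built by a single node, which has no execution costs and receives the fees. By \emph{loss} we mean the ratio of the optimal surplus to the surplus obtained. Our main result (\cref{thm:upper,thm:lower}) is that, over all markets with $d$ resources,
\[
\sup \frac{\OPT}{\FEE}=2+\ln d .
\]
The upper bound uses one price on the sum of a transaction's normalized resource usages, in the style of EIP-8011. The lower bound holds against every price vector. So the other $d-1$ prices do not improve the worst case at all. We then extend the result in four directions.

\begin{enumerate}
\item \emph{Random demand.} If types are independent, a single price that depends only on their distributions has loss at most $2+\ln(2d)$ in expected surplus (\cref{thm:bayes}). The resulting mechanism is dominant-strategy incentive compatible for users.
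\item \emph{Small transactions.} With best-case prices, the loss is at most $2+\ln\Gamma$, where $\Gamma$ is the integrality gap of the packing problem (\cref{thm:gap}). If no transaction uses more than a $1/B$ share of any resource, the worst-case loss is between $L-\ln(L+1)-5$ and $L+5$, where $L=(\ln d)/B$ (\cref{thm:cap}). Here separate prices do matter, since the single price can still lose more than $\ln d$.
\item \emph{Sparse transactions.} If types are independent and each transaction uses at most $k$ resources, prices that depend only on the distributions have loss at most $3+\ln(64k)$ (\cref{thm:sparse}). This is tight up to an additive constant.
\item \emph{Many nodes.} For zero-cost nodes with arbitrary capacities, a shared price vector has unbounded loss. One best-case price per node has loss at most $3+\ln(4d)$, however many nodes there are (\cref{sec:nodes}).
\end{enumerate}

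Our mechanisms make one offer to each user and then select among those who accept. They are therefore \emph{single-price clock auctions} in the sense of Feldman, Gkatzelis, Gravin and Schoepflin \cite{fggs}, which is the closest work outside the blockchain literature. That paper gives an $O(\log\log K)$ approximation for independent values and $K$ maximal feasible sets; see \cite{tightclock} for recent work on general clock auctions. Even for $d=1$, the number $K$ can be exponential in the number of transactions. The guarantees of \cite{bchv} for the combinatorial clock auction, which also selects winners by revenue, likewise depend on the number of bidders. Our bounds do not. For comparison, when buyers of up to $k$ items must be served as they arrive, item prices lose a factor linear in $k$ \cite{fgl,ccfpw}.

We build on several known ideas. Bounding value by an integral of revenues, and the matching equal-revenue examples, are standard in item pricing \cite{ghkkkm,bbm}. The split of surplus into revenue and utility comes from prophet inequalities, as in \cite{fgl}. For $d=1$, \cref{thm:upper} is a pricing version of the usual factor-two argument for knapsack.

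\section{The Multi-Dimensional Setting}\label{sec:model}

\paragraph{Transactions and Blocks.}
We use the single-node model of \cite[Appendix A.2]{resonance} with zero costs, and scale every capacity to $1$. There is a finite set $T$ of transactions. Transaction $t$ has a value $v_t\ge0$ and a publicly known usage vector $g(t)\in[0,1]^d\setminus\{0\}$. For $X\subseteq T$ we write $v(X)$ and $g(X)$ for the sums over $X$. The block $X$ is \emph{valid} if $g(X)\le\one$, where $\one$ is the all-ones vector. Fees are transfers from users to the node, so the surplus of $X$ is $v(X)$. The largest surplus of a valid block is $\OPT$.

\paragraph{Base Fees.}
Under prices $p\in\Rg^d$, the \emph{fee} of $t$ is $p\cdot g(t)$. The set of \emph{eligible} transactions is $E_p:=\{t\in T\mid p\cdot g(t)\le v_t\}$. We let
\[
R(p):=\max\{p\cdot g(X)\mid X\subseteq E_p\text{ valid}\},\qquad
U(p):=\sum_{t\in T}\big(v_t-p\cdot g(t)\big)^+ .
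\]

\paragraph{Fee-Maximal Blocks.}
A valid $X\subseteq E_p$ is \emph{fee-maximal} if $p\cdot g(X)=R(p)$. Let $W(p)$ be the smallest surplus of a fee-maximal block. The benchmark of \cite{resonance} is
\[
\FEE:=\max_{p\in\Rg^d}W(p).
\]
An eligible transaction pays at most its value, so $R(p)\le W(p)$.

Inclusion-maximality alone gives no guarantee, even for $d=1$. Take one transaction with usage and value $\epsilon$, and another with usage and value $1$. Whenever the second is eligible, the first forms an inclusion-maximal block by itself.

\paragraph{Random Demand.}
In a market with \emph{independent types}, the pairs $(g(t),v_t)$ are random and independent across $t$, with $\E[v_t]<\infty$. A transaction's value may be correlated with its own usage. Prices are fixed before the types are drawn, and we compare $\E[W(p)]$ with $\E[\OPT]$.

\paragraph{Decomposing the Optimum.}
All of our upper bounds start from the following inequality.

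\begin{lemma}\label{lem:decomp}
For every $p\in\Rg^d$,
\[
\OPT\le U(p)+\int_0^1\min\Big\{\|p\|_1,\frac{R(\lambda p)}{\lambda}\Big\}\,d\lambda .
\]
With random types, the same holds with $\OPT$, $U$ and $R$ replaced by their expectations.
\end{lemma}
\begin{proof}
For all $v,f\ge0$,
\begin{equation}\label{eq:layer}
v=(v-f)^++\int_0^1 f\cdot\ind[v\ge\lambda f]\,d\lambda .
\end{equation}
Sum this over an optimal block $X$, with $v=v_t$ and $f=p\cdot g(t)$. The first terms total at most $U(p)$, and the integrand becomes $p\cdot g(X\cap E_{\lambda p})$. Since $X\cap E_{\lambda p}$ is valid and eligible under $\lambda p$, the integrand is at most both $\|p\|_1$ and $R(\lambda p)/\lambda$. The last statement holds because the expectation of a minimum is at most the minimum of the expectations.
\end{proof}

We will often evaluate the integral using
\begin{equation}\label{eq:log}
\int_0^1\min\{KF,F/\lambda\}\,d\lambda=(1+\ln K)F\qquad(K\ge1,\ F\ge0).
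\end{equation}

\section{The Single-Fee Mechanism: Description}

\paragraph{Gas.}
The \emph{gas} of a transaction is $s(t):=\|g(t)\|_1>0$, and $s(X)$ is the total gas of $X$. We have
\begin{equation}\label{eq:gas}
s(X)\le1\ \Longrightarrow\ X\text{ is valid}\ \Longrightarrow\ s(X)\le d .
\end{equation}

\paragraph{The Mechanism.}
The protocol posts one price $\rho>0$ per unit of gas, so that $p=\rho\one$. Users report values. The node selects a fee-maximal block, breaking ties by a fixed rule that sees only which transactions are eligible. Each included user pays $\rho\, s(t)$ to the node. Gas is used only for pricing, and validity is still checked resource by resource. We write $E_\rho$, $R(\rho)$, $U(\rho)$ and $W(\rho)$ for the quantities at $p=\rho\one$.

\paragraph{Payments and Incentives.}
Suppose that prices are fixed in advance. A report then affects the outcome only by making the user eligible or not, and eligibility is weakly beneficial if the value covers the fee and weakly harmful otherwise. Truthful reporting is therefore dominant and gives non-negative utility. Payments balance exactly, and the node is asked to build the block that it most prefers. The same holds for any price vector $p$.

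\section{The Single-Fee Mechanism: Analysis}

\subsection{Efficiency}

We allow the node to maximize fees approximately. For $\beta\ge1$, call a block \emph{$\beta$-admissible} at $\rho$ if it is an inclusion-maximal valid subset of $E_\rho$ and pays at least $R(\rho)/\beta$. All fees are positive, so the $1$-admissible blocks are exactly the fee-maximal ones.

\begin{theorem}[Efficiency of a single fee]\label{thm:upper}
For every market and every $\beta\ge1$, there is a price $\rho>0$ at which every $\beta$-admissible block has surplus at least $\OPT/(1+\beta+\beta\ln d)$. In particular,
\[
\OPT\le(2+\ln d)\cdot\FEE .
\]
\end{theorem}
\begin{proof}
Let $F$ be the maximum over $x>0$ of the smallest surplus of a $\beta$-admissible block at price $x$. Then $R(x)\le\beta F$ for all $x>0$. Moreover, if $E_x$ is valid then it is the only admissible block, so $v(E_x)\le F$.

If the transactions of positive value form a valid block, a small price gives $F=\OPT$. Otherwise, let $\rho>0$ be the largest of the ratios $v_t/s(t)$ for which $E_\rho$ is invalid, and let $H:=\{t\mid v_t>\rho\, s(t)\}$. The set $H$ is either empty or the eligible set at the next larger ratio. Hence $H$ is valid, and
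\[
U(\rho)+\rho\, s(H)=v(H)\le F .
\]

\begin{claim}\label{claim:critical}
$U(\rho)+\rho\le(1+\beta)F$.
\end{claim}
\begin{proof}
Let $A$ be a $\beta$-admissible block at $\rho$ with the smallest surplus, so $\rho\, s(A)\le v(A)\le F$.
\begin{case*}[$H\not\subseteq A$]
Some $t\in H\setminus A$ cannot be added to $A$, so $s(H)+s(A)>1$ by \eqref{eq:gas}. Then $U(\rho)+\rho<U(\rho)+\rho\, s(H)+\rho\, s(A)\le2F$.
\end{case*}
\begin{case*}[$H\subseteq A$]
Here $v(A)=U(\rho)+\rho\, s(A)$. Since $E_\rho$ is invalid, there is some $t\in E_\rho\setminus A$. It cannot be added to $A$, so $s(A)+s(t)>1$. The block $\{t\}$ is valid, so $\rho\, s(t)\le R(\rho)\le\beta F$. Then $U(\rho)+\rho<v(A)+\rho\, s(t)\le(1+\beta)F$.
\end{case*}
\noindent The claim holds in both cases.
\end{proof}

Apply \cref{lem:decomp} with $p=\rho\one$, substitute $x=\lambda\rho$, and use \cref{claim:critical}:
\[
\OPT\le U(\rho)+\int_0^\rho\min\Big\{d,\frac{\beta F}{x}\Big\}dx
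\le(1+\beta)F+\int_0^\rho\Big(\min\Big\{d,\frac{\beta F}{x}\Big\}-1\Big)dx .
\]
The last integrand is non-negative for $x\le\beta F$ and negative afterwards. Its integral is therefore at most the integral over $[0,\beta F]$, which equals $\beta F\ln d$.
\end{proof}

\subsection{Tightness}

Our lower bounds combine a set of valuable transactions that never pay much with \emph{blockers} that outbid them. The first ingredient is a discrete equal-revenue distribution.

\begin{lemma}[Ladders]\label{lem:ladder}
Let $D\ge1$, $c\in(0,1]$, $\epsilon>0$, and let $B$ be a positive integer. There is a finite set of transactions, called a \emph{ladder}, such that:
\begin{itemize}
\item each usage vector is a positive multiple of $\one$ with entries at most $1/B$, and the vectors sum to $c\one$;
\item the total value is at least $c(1+\ln D)-\epsilon$;
\item if $P=\|p\|_1$, the fees of the eligible members total at most $c\min\{1,P\}$, and no member is eligible when $P>D$.
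\end{itemize}
\end{lemma}
\begin{proof}
Let $z_j:=D^{j/K}$ for $j=0,\dots,K$. Let $a_j:=c(1/z_j-1/z_{j+1})$ for $j<K$, and $a_K:=c/D$. For each $j$ with $a_j>0$, create $B$ transactions with usage $(a_j/B)\one$ and value $z_ja_j/B$. These are eligible exactly when $P\le z_j$. If $j$ is the smallest index with $P\le z_j$, the eligible fees total $Pc/z_j\le c\min\{1,P\}$. The total value is $c\,(1+K(1-D^{-1/K}))$, which tends to $c(1+\ln D)$ as $K\to\infty$.
\end{proof}

\begin{theorem}[No price vector does better]\label{thm:lower}
For every $d\ge1$, there are markets with $d$ resources in which $\FEE\le1$ and $\OPT$ is arbitrarily close to $2+\ln d$. In these markets, for every $p\ne0$, \emph{every} fee-maximal block has surplus at most $1$.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1/4)$ and an integer $M\ge d/\epsilon$. Let $D:=dM/(M+d-1)\in[1,d]$. The market contains:
\begin{itemize}
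\item a ladder with parameters $D$, $c=1-3\epsilon$, $\epsilon$ and $B=1$;
\item a transaction $t^*$ with usage $(\epsilon/d)\one$ and value $1$;
\item a blocker of value $1$ for each vector in $\{1/M,2/M,\dots,1\}^d$ that has an entry equal to $1$.
\end{itemize}
The ladder and $t^*$ fit together, so $\OPT\ge1+(1-3\epsilon)(1+\ln D)-\epsilon$. This tends to $2+\ln d$ as $\epsilon\to0$.

Every transaction uses every resource, and each blocker exhausts one. So a blocker shares a valid block with no other transaction. Fix $p$ and let $P:=\|p\|_1$. If $P=0$, the empty block is fee-maximal and $W(p)=0$.

\begin{case*}[$P>D$]
No ladder transaction is eligible. A non-empty valid block of eligible transactions consists of $t^*$ or of one blocker, and has surplus $1$.
\end{case*}
\begin{case*}[$0<P\le D$]
Consider the blocker with entry $1$ on a cheapest resource and $1/M$ elsewhere. Its fee is at most $(1-1/M)P/d+P/M=P/D\le1$, so it is eligible. Raise its entries one at a time, in steps of $1/M$, until the vector is $\one$. Each step raises the fee by at most $P/M\le\epsilon$, and the final fee is $P$. The last eligible blocker on this path therefore pays at least $(1-\epsilon)\min\{1,P\}$.

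A block of eligible transactions without a blocker pays at most
\[
(1-3\epsilon)\min\{1,P\}+\epsilon P/d\le(1-2\epsilon)\min\{1,P\}.
\]
Hence every fee-maximal block is a single blocker, and has surplus $1$.
\end{case*}
\noindent It follows that $W(p)\le1$ for all $p$.
\end{proof}

\subsection{Random Demand}

The benchmark $\FEE$ lets prices depend on the realized values. With independent types, giving up this knowledge worsens the guarantee by no more than doubling $d$ would.

\begin{theorem}[A single fee set from the distributions]\label{thm:bayes}
In every market with independent types, there is a fixed price $\rho>0$ with
\[
\E[\OPT]\le\big(2+\ln(2d)\big)\cdot\E[W(\rho)] .
\]
\end{theorem}
\begin{proof}
Let $F:=\E[\OPT]/(2+\ln(2d))$, which we may assume is positive. Suppose that $\E[W(x)]<F$ for all $x>0$, and consider the price $\rho:=2F$. Let $G$ be the largest gas of a valid subset of $E_\rho$, and let $G_{-t}\le G$ be the same quantity for $E_\rho\setminus\{t\}$. Let $q:=\Pr[G>1/2]$.

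If $t$ is eligible and $G_{-t}\le1/2$, then $t$ lies in every fee-maximal block $A$. Indeed, if $t\notin A$, then $G=s(A)\le G_{-t}\le1/2$. Also $s(t)\le G$, because $\{t\}$ is valid. So $A\cup\{t\}$ is valid by \eqref{eq:gas} and pays more than $A$, which is impossible.

The surplus of $A$ is the node's revenue $\rho G$ plus the users' utilities. Therefore
\[
W(\rho)\ge\rho G+\sum_{t\in T}\big(v_t-\rho\, s(t)\big)^+\cdot\ind[G_{-t}\le1/2].
\]
Since $G_{-t}$ is independent of the type of $t$, taking expectations gives
\[
F>\E[W(\rho)]\ge qF+(1-q)\,\E[U(\rho)] .
\]
This forces $q<1$ and $\E[U(\rho)]<F$. We also have $\|\rho\one\|_1=2dF$, and $\E[R(x)]<F$ for all $x>0$. By \cref{lem:decomp} and \eqref{eq:log}, $\E[\OPT]<F+(1+\ln(2d))F$, a contradiction.
\end{proof}

Some increase in the constant is necessary, at least for $d=1$. Take three deterministic transactions with (usage, value) equal to $(1,1)$, $(\frac12+2\epsilon,1)$ and $(\frac12-3\epsilon,\frac12-3\epsilon)$. Add a fourth with usage $\frac12+\epsilon$, whose value is $1/\epsilon$ with probability $\epsilon$ and zero otherwise. At prices in $(0,1]$ the node takes the first alone. At higher prices it takes the second alone if that is eligible, and otherwise at most the fourth. So the expected surplus is at most $1$, while $\E[\OPT]\to5/2$ as $\epsilon\to0$.

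\subsection{Tractability}

Exact fee maximization is NP-hard, but \cref{thm:upper} does not require it. For fixed $d$ and $\epsilon>0$, the $d$-dimensional knapsack problem can be approximated within a factor $1+\epsilon$ in polynomial time \cite{fc}. Run this algorithm on $E_\rho$ with fees as profits, and then add eligible transactions while any fit. The result is $(1+\epsilon)$-admissible, so under the best single fee its loss is at most $(1+\epsilon)(2+\ln d)$.

\section{Separate Base Fees: Analysis}

The blockers of \cref{thm:lower} exhaust one resource and touch all of the others. We now show that separate prices give a better guarantee if either feature is ruled out.

\subsection{The Integrality Gap}

A \emph{fractional block} is a vector $x\in[0,1]^T$ with $\sum_tx_tg(t)\le\one$. The \emph{integrality gap} $\Gamma\ge1$ of a market is the least number such that
\[
\sum_tw_tx_t\le\Gamma\cdot\max_{X\text{ valid}}w(X)
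\]
for all weights $w\in\Rg^T$ and all fractional blocks $x$. It depends only on the usage vectors.

\begin{theorem}[Logarithm of the gap]\label{thm:gap}
In every market, $\OPT\le(2+\ln\Gamma)\cdot\FEE$.
\end{theorem}
\begin{proof}
Let $x$ be a fractional block maximizing $\sum_tv_tx_t$, and let $y\in\Rg^d$ be optimal dual prices for the resource constraints. Let $H:=\{t\mid v_t>y\cdot g(t)\}$. By complementary slackness, $x_t=1$ on $H$, the support of $x$ lies in $E_y$, and
\[
\sum_tx_t\,y\cdot g(t)=\|y\|_1 .
\]
In particular $H$ is valid. For small $\epsilon>0$, the eligible set under $y+\epsilon\one$ is exactly $H$ and all fees are positive, so $H$ is the only fee-maximal block. Thus $U(y)\le v(H)\le\FEE$.

The definition of $\Gamma$, with $w_t:=y\cdot g(t)\,\ind[t\in E_y]$, gives $\|y\|_1\le\Gamma R(y)\le\Gamma\cdot\FEE$. Since $R(\lambda y)\le\FEE$ for all $\lambda$, the theorem follows from \cref{lem:decomp} and \eqref{eq:log}.
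\end{proof}

\subsection{Small Transactions}

For an integer $B\ge2$, call a market \emph{$B$-capped} if every entry of every usage vector is at most $1/B$. Let $\Lambda(d,B)$ be the supremum of $\OPT/\FEE$ over $B$-capped markets with $d$ resources and $\OPT>0$.

\begin{theorem}[Efficiency under a cap]\label{thm:cap}
For all $d\ge1$ and $B\ge2$, with $L:=(\ln d)/B$,
\[
L-\ln(L+1)-5\ \le\ \Lambda(d,B)\ \le\ L+5 .
\]
\end{theorem}
\begin{proof}
We start with the upper bound. It is known from randomized rounding that $\Gamma=O(d^{1/B})$ \cite{rt,srinivasan}, and we include the argument to fix the constant.

Take weights $w$ whose best valid block has weight $w^*>0$, and a fractional block $x$ of weight $Y$. Let $q:=(2d)^{-1/B}/e$, and let $Z$ contain each $t$ independently with probability $qx_t$. The variable $B\,g(Z)_i$ is a sum of independent $[0,1]$ variables with mean at most $qB$. By the Chernoff bound, it exceeds $B$ with probability at most $(eq)^B=1/(2d)$. So $Z$ is valid with probability at least $1/2$.

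Each $w_t$ is at most $w^*$, so $w(Z)$ has mean $qY$ and variance at most $qYw^*$. If $qY\ge4w^*$, Chebyshev's inequality gives $\Pr[w(Z)\le w^*]\le4/9$, and some valid block would have weight above $w^*$. Hence $\Gamma\le4e(2d)^{1/B}$. By \cref{thm:gap}, $\Lambda(d,B)\le3+\ln4+(\ln2)/B+L\le L+5$.

For the lower bound we may assume that $L\ge5$. Set
\[
\ell:=\lceil L\rceil,\qquad\mu:=\lfloor e^{L-1}\rfloor,\qquad m:=\mu B,\qquad Q:=\ell B,\qquad D:=\frac{\mu}{4\ell}.
\]
Then $\mu\ge\ell^2$, so $D>1$ and $Q/m\le1/\ell$. As in the standard integrality gap examples, we index resources by the $B$-element subsets $C$ of a set $[m]$ of \emph{labels}. There are $\binom mB\le(e\mu)^B\le d$ of these. Any remaining resources are unused, and we ignore them and their prices.

The market contains a ladder with parameters $D$, $c=1-2/\ell$, $\epsilon=1/2$ and $B$. It also contains $B$ \emph{fillers}, each with usage $\one/B$ and value $1/B$. To define the blockers, choose $\eta\in(0,1/(2D)]$ smaller than every entry of every ladder transaction, and let $b:=(1-\eta)/B$. For each $I\subseteq[m]$ with $|I|=Q$ and each $a\in I$, define vectors $u^a\le h^{a,I}$ by
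\[
u^a_C:=\frac\eta Q+b\cdot\ind[a\in C],\qquad
h^{a,I}_C:=u^a_C+\frac{b\,(B-|C\cap I|)}{Q}\cdot\ind[a\notin C].
\]
Checking $a\in C$ and $a\notin C$ separately shows that
\begin{equation}\label{eq:h}
\frac1Q\Big(1-\frac{|C\cap I|}{B}\Big)\le h^{a,I}_C\le\frac1B .
\end{equation}
Let $M:=\lceil\ell QD\rceil$. For each such $(a,I)$ and each $\theta\in\{0,1/M,\dots,1\}$, add a blocker with label $a$, usage $(1-\theta)u^a+\theta h^{a,I}$ and value $1/Q$. The market is $B$-capped.

\begin{claim}\label{claim:block}
A valid block with at least $B$ blockers has at most $Q$ blockers and no ladder transaction.
\end{claim}
\begin{proof}
Suppose that it has $j\ge B$ blockers. Pick $B$ of them, and a resource $C$ containing their labels. The blockers use at least $Bb+j\eta/Q=1-\eta+j\eta/Q$ of $C$. So $j\le Q$, and less than $\eta$ of $C$ remains.
\end{proof}

\begin{claim}\label{claim:outbid}
If $P:=\|p\|_1$ lies in $(1,D]$, some valid block of eligible blockers pays at least $1-1/\ell$.
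\end{claim}
\begin{proof}
Let $P_a:=\sum_{C\ni a}p_C$, so that $\sum_aP_a=BP$. Let $I$ consist of $Q$ labels with the smallest $P_a$. Then $\sum_{a\in I}P_a\le QBP/m$. Since at least $m/2$ labels lie outside $I$, each $a\in I$ also has $P_a\le2BP/m$. For $a\in I$, these bounds and \eqref{eq:h} give
\[
p\cdot u^a\le\frac{\eta D}{Q}+\frac{2D}{m}\le\frac1Q,
\qquad
p\cdot h^{a,I}\ge\frac PQ\Big(1-\frac Qm\Big)\ge\frac{1-1/\ell}{Q}.
\]
So the blocker for $(a,I)$ with $\theta=0$ is eligible. One step in $\theta$ raises the fee by at most $P/M\le1/(\ell Q)$. Hence the eligible blocker with the largest $\theta$ pays at least $(1-1/\ell)/Q$.

Take this blocker for each $a\in I$. On a resource $C$ with $|C\cap I|=j$, their total usage is at most
\[
\sum_{a\in I}h^{a,I}_C=\eta+jb+(Q-j)\frac{b(B-j)}{Q}\le\eta+Bb=1 .
\]
So they form a valid block with the required fee.
\end{proof}

We can now check that $W(p)\le1$ for all $p$. If $P\le1$, the fillers are eligible and pay $P$, the most that any valid block can pay, and their surplus is $1$. If $P>1$, the fillers are ineligible, and we claim that fee-maximal blocks contain only blockers. For $P>D$ this holds because the ladder is ineligible. For $1<P\le D$, a valid eligible block with a ladder transaction has fewer than $B$ blockers by \cref{claim:block}. It pays less than $c+B/Q=1-1/\ell$, so it is not fee-maximal by \cref{claim:outbid}. Finally, a valid block of blockers has surplus at most $1$ by \cref{claim:block}.

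Thus $\FEE\le1$. Since $e^{L-1}/2\le\mu\le e^{L-1}$, we have $L-\ln(8\ell)\le1+\ln D\le\ell$. The ladder is valid, so
\[
\OPT\ge\Big(1-\frac2\ell\Big)(1+\ln D)-\frac12\ge L-\ln(8\ell)-\frac52\ge L-\ln(L+1)-5 .\qedhere
\]
\end{proof}

For large $d$, a cap of one half therefore halves the leading term of the loss. The single-fee mechanism does not share in this gain.

\begin{proposition}\label{prop:single}
For all $d$ and $B$, some $B$-capped market has $\OPT>\ln d$ and $W(\rho)\le1$ for every single fee $\rho>0$.
\end{proposition}
\begin{proof}
Let $e_1,\dots,e_d$ be the unit vectors. For each $j\in[d]$, create $B$ transactions with usage $e_j/B$ and value $1/(jB)$, and $B$ transactions with usage $(e_1+\dots+e_j)/B$ and value $1/B$. Those of the first kind fit together, so $\OPT\ge\sum_{j\le d}1/j>\ln d$.

Both kinds have value $1/j$ per unit of gas. If anything is eligible at $\rho$, let $j$ be the largest eligible index. Eligible transactions use only the first $j$ resources. The $B$ transactions of the second kind with index $j$ fill these resources, so they form a fee-maximal block, whose surplus is $1$.
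\end{proof}

\subsection{Sparse Transactions}

We next replace $d$ by the number of resources that one transaction can touch, and return to random demand. The difficulty is that a rare and valuable transaction may need most of a resource on which others place small loads while paying large fees elsewhere. The price of that resource must cover the \emph{entire} fees of those other transactions, which depend on the prices in turn. We resolve this with a fixed point. Fixed-point item prices were used for sequential sales in \cite{ccfpw}, and the split between large and small usage follows \cite{bkns}.

\begin{theorem}[Efficiency with sparse transactions]\label{thm:sparse}
Consider a market with independent types in which every usage vector has at most $k$ non-zero entries. Then
\[
\E[\OPT]\le\big(3+\ln(64k)\big)\cdot\sup_{p\in\Rg^d}\E[W(p)] .
\]
\end{theorem}
\begin{proof}
Let $F$ be the supremum, and fix $\epsilon>0$. For strictly positive $p$, let
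\[
\varphi_t(p):=\min\Big\{1,\Big(\frac{v_t}{p\cdot g(t)}-1\Big)^+\Big\},
\]
and define a map $\Psi$ by
\[
\Psi(p)_i:=\epsilon+8\,\E\sum_{t\in T}\varphi_t(p)\Big(k\,p_i\,g(t)_i+\ind[g(t)_i>0]\;p\cdot g(t)\Big).
\]
If $\varphi_t(p)>0$ then $p\cdot g(t)<v_t$, so the summand for $t$ is at most $(k+1)v_t$. Hence $\Psi$ is continuous by dominated convergence, and it maps the cube $[\epsilon,\ \epsilon+8(k+1)\E[v(T)]\,]^d$ to itself. By Brouwer's theorem it has a fixed point $p$.

Let $S$ contain each $t$ with probability $\varphi_t(p)$, using independent coins. Then $E_{2p}\subseteq S\subseteq E_p$. Let $S_i$ be the set of members of $S$ that use resource $i$. The fixed-point equation reads
\[
p_i=\epsilon+8k\,p_i\,\E[g(S)_i]+8\,\E[p\cdot g(S_i)].
\]
We obtain three consequences, the last by summing over $i$ and using sparsity:
\begin{equation}\label{eq:fixed}
\E[g(S)_i]\le\frac1{8k},\qquad
\E[p\cdot g(S_i)]\le\frac{p_i}{8},\qquad
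\|p\|_1\le\epsilon d+16k\,\E[p\cdot g(S)] .
\end{equation}

Let $J_t:=\{i\mid g(t)_i>1/2\}$. Call $t$ \emph{clear} if
\begin{itemize}
\item $g(S\setminus\{t\})_i\le1/2$ for every resource $i$ that $t$ uses; and
\item the members of $S\setminus\{t\}$ that use a resource in $J_t$ have total fee less than $p\cdot g(t)$.
\end{itemize}

\begin{claim}\label{claim:clear}
Conditional on its own type and coin, $t$ is clear with probability at least $1/2$.
\end{claim}
\begin{proof}
The other types and coins are independent of those of $t$. By \eqref{eq:fixed}, Markov's inequality and a union bound, the first condition fails with probability at most $k\cdot2/(8k)=1/4$. The total fee in the second condition has expectation at most $\sum_{i\in J_t}p_i/8\le p\cdot g(t)/4$. Since $p\cdot g(t)>0$, that condition also fails with probability at most $1/4$.
\end{proof}

\begin{claim}\label{claim:exchange}
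If $t\in S'\subseteq S$ and $t$ is clear, then $t$ lies in every valid subset of $S'$ that maximizes the total fee.
\end{claim}
\begin{proof}
Take a valid subset of $S'$ that omits $t$. Remove its members that use a resource in $J_t$, and add $t$. Resources in $J_t$ are now used by $t$ alone, and the other resources of $t$ carry a load of at most $1/2+1/2$. So the new block is valid. By the second condition, it pays strictly more.
\end{proof}

Taking $S'=S$, the two claims give $\E[p\cdot g(S)]\le2\,\E[R(p)]\le2F$. So $\|2p\|_1\le2\epsilon d+64kF$ by \eqref{eq:fixed}. Next take $S'=E_{2p}$, noting that $p$ and $2p$ rank blocks in the same way. The claims give
\[
\E[U(2p)]\le\E[v(E_{2p})]\le2\,\E[W(2p)]\le2F .
\]
Applying \cref{lem:decomp} at $2p$ yields
\[
\E[\OPT]\le2F+\int_0^1\min\{2\epsilon d+64kF,\ F/\lambda\}\,d\lambda .
\]
Let $\epsilon\to0$ and use \eqref{eq:log}.
\end{proof}

For $k\le d$, \cref{thm:lower} applied to $k$ of the resources shows that the factor cannot be reduced below $2+\ln k$.

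\section{Practical Considerations and Future Work}

\paragraph{Other Validity Constraints.}
The proofs of \cref{thm:upper,thm:bayes} use only \eqref{eq:gas}, the validity of single transactions, and the validity of subsets of valid blocks. Suppose that a constraint has the last two properties, and that some positive additive gas measure satisfies \eqref{eq:gas} with $\kappa\ge1$ in place of $d$. Both theorems then hold for prices on that measure, with $\kappa$ in place of $d$. The parameter $\kappa$ corresponds to the approximation factor of \cite{lnpr}. A gas measure that may cost a factor $\kappa$ in capacity as a block limit thus costs at most $2+\ln\kappa$ in surplus, at the best price, when it is used only for pricing.

\paragraph{Price Discovery and Burning.}
We show that good prices exist for a single block. We do not show that an update rule such as that of EIP-1559 finds them. Our model also pays the fees to the node. If they are burned, the node needs another reason to maximize them, and our bounds then describe total value rather than surplus.

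\paragraph{Heterogeneous Costs.}
\Cref{sec:nodes} handles nodes that differ in capacity. We do not treat nodes that differ in cost, which are a central motivation for Resonance. The proof there uses the fact that a transaction yields the same surplus wherever it runs. It remains open whether a few prices per node suffice without this property.

\paragraph{Remaining Gaps.}
With independent types, the worst-case loss lies between $2+\ln d$ and $2+\ln(2d)$, and we do not know its exact value. We also do not know whether the term $\ln(L+1)$ in \cref{thm:cap} is needed.

\begin{thebibliography}{99}

\bibitem{adm} G.~Angeris, T.~Diamandis, and C.~Moallemi. Multidimensional blockchain fees are (essentially) optimal. arXiv:2402.08661, 2024.

\bibitem{resonance} M.~Bahrani and N.~Durvasula. Resonance: Transaction fees for heterogeneous computation. arXiv:2411.11789, 2024.

\bibitem{bbm} M.-F. Balcan, A.~Blum, and Y.~Mansour. Item pricing for revenue maximization. In \emph{ACM EC}, 2008.

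\bibitem{bkns} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan. On $k$-column sparse packing programs. In \emph{IPCO}, 2010.

\bibitem{bn} A.~Ben Eliezer and N.~Nisan. Online block packing and multidimensional EIP-1559. arXiv:2507.12357, version of June 2026.

\bibitem{bchv} N.~Bousquet, Y.~Cai, C.~Hunkenschr\"oder, and A.~Vetta. On the economic efficiency of the combinatorial clock auction. arXiv:1507.06495, 2015.

\bibitem{ccfpw} J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner, and S.~M. Weinberg. Optimal item pricing in online combinatorial auctions. In \emph{IPCO}, 2022.

\bibitem{deca} T.~Diamandis, A.~Evans, T.~Chitra, and G.~Angeris. Designing multidimensional blockchain fee markets. In \emph{AFT}, 2023.

\bibitem{fggs} M.~Feldman, V.~Gkatzelis, N.~Gravin, and D.~Schoepflin. Bayesian and randomized clock auctions. arXiv:2202.09291, 2022.

\bibitem{fgl} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

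\bibitem{fc} A.~M. Frieze and M.~R.~B. Clarke. Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses. \emph{European Journal of Operational Research}, 15(1):100--109, 1984.

\bibitem{ghkkkm} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem{kkpz} A.~Kiayias, E.~Koutsoupias, G.~Panagiotakos, and K.~Zioga. One-dimensional vs.\ multi-dimensional pricing in blockchain protocols. arXiv:2506.13271, 2025.

\bibitem{lnpr} N.~Lavee, N.~Nisan, M.~Pai, and M.~Resnick. Does your blockchain need multidimensional transaction fees? arXiv:2504.15438, 2025.

\bibitem{rt} P.~Raghavan and C.~D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7(4):365--374, 1987.

\bibitem{8011} M.~Silva, D.~Crapis, A.~Elowsson, and T.~Wahrst\"atter. EIP-8011: Multidimensional gas metering. \url{https://eips.ethereum.org/EIPS/eip-8011}, 2025.

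\bibitem{srinivasan} A.~Srinivasan. Improved approximation guarantees for packing and covering integer programs. \emph{SIAM Journal on Computing}, 29(2):648--670, 1999.

\bibitem{tightclock} Tight approximation bounds for clock auctions. arXiv:2612.15114, 2026.

\bibitem{wslv} F.~Wu, M.~I. Silva, S.~Leonardos, and C.~Ventre. More meters or more prices? One- vs.\ multi-dimensional fee mechanisms on Ethereum. arXiv:2610.33455, 2026.

\end{thebibliography}

\appendix
\section{On Nodes with Heterogeneous Capacities}\label{sec:nodes}

We now allow a finite set $N$ of zero-cost nodes. Node $n$ has a strictly positive capacity vector $r^n$, and usage vectors are arbitrary non-zero elements of $\Rg^d$. An allocation gives the nodes disjoint sets $A_n\subseteq T$ with $g(A_n)\le r^n$, and its surplus is $\sum_nv(A_n)$. The quantities $\OPT$ and $\FEE$ are defined as before, with allocations in place of blocks.

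\subsection{Failure of Shared Prices}

Bahrani and Durvasula \cite[Appendix A.3]{resonance} use differences in cost to split a market into parts that need different prices. For fee-maximal allocations, differences in capacity have the same effect.

\begin{proposition}
For every $m$, some market with two resources and $m$ zero-cost nodes has $\OPT=m$ and $\FEE\le3$.
\end{proposition}
\begin{proof}
Let $K:=2m$. Node $j\in[m]$ has capacity $(K^j,K^{-j})$. Two transactions have exactly this usage, with values $1$ and $1/m$. They fit on no other node, so $\OPT=m$.

Both have the fee $f_j=p_1K^j+p_2K^{-j}$. Unless $f_j\in(1/m,1]$, the worst fee-maximal allocation obtains at most $1/m$ from node $j$. If $f_j\in(1/m,1]$, one of its two terms lies in $(1/K,1]$. Each term does so for at most one $j$. Hence $W(p)\le2+m\cdot(1/m)=3$.
\end{proof}

\subsection{Efficiency of One Price per Node}

Let $s_n(t):=\sum_ig(t)_i/r^n_i$ be the gas of $t$ at node $n$. Each node is given one price $\rho_n\ge0$. Transaction $t$ may be assigned to $n$ only if $\rho_ns_n(t)\le v_t$, and it then pays $\rho_ns_n(t)$. A fee-maximal allocation maximizes the total payment over all nodes. Since a user's payment now depends on the node, we make no incentive claim here.

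\begin{theorem}[Efficiency with many nodes]
For any set of zero-cost nodes and any transactions, there are prices $(\rho_n)_{n\in N}$ under which every fee-maximal allocation has surplus at least $\OPT/(3+\ln(4d))$.
\end{theorem}
\begin{proof}
Let $F$ be the maximum, over such prices, of the smallest surplus of a fee-maximal allocation. At any prices, every permitted allocation pays at most $F$. Fix an optimal allocation $(X_n)$ and let
\[
U_n(x):=\sum_{t\in X_n}\big(v_t-x\,s_n(t)\big)^+ .
\]
This function is continuous, non-negative and non-increasing, so there is a $\rho_n\ge0$ with $\rho_n=2U_n(\rho_n)$. Let $(A_n)$ be a fee-maximal allocation with the smallest surplus at these prices. Call $n$ \emph{busy} if $s_n(A_n)>1/2$.

A busy node collects at least $\rho_n/2=U_n(\rho_n)$. So the sum of $U_n(\rho_n)$ over busy nodes is at most $F$.

Now suppose that $n$ is not busy, and that $t\in X_n$ has $v_t>\rho_ns_n(t)$. Then $\rho_n=2U_n(\rho_n)>0$. We claim that $t$ is assigned to some node. If not, we could add $t$ to $A_n$ when $s_n(t)\le1/2$, or replace $A_n$ by $\{t\}$ when $s_n(t)>1/2$. Either change respects the capacities and raises the total fee. The sets $X_n$ are disjoint, so the sum of $U_n(\rho_n)$ over nodes that are not busy is at most $\sum_nv(A_n)\le F$.

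It follows that $\sum_nU_n(\rho_n)\le2F$ and $\sum_n\rho_n\le4F$. Apply \eqref{eq:layer} to each $t\in X_n$ with $f=\rho_ns_n(t)$, and sum over all nodes:
\[
\OPT=\sum_nU_n(\rho_n)+\int_0^1\sum_n\rho_n\,s_n\big(\{t\in X_n\mid v_t\ge\lambda\rho_ns_n(t)\}\big)\,d\lambda .
\]
The integrand is at most $d\sum_n\rho_n\le4dF$. It is also at most $F/\lambda$, because the sets inside it form a permitted allocation at the prices $(\lambda\rho_n)$. By \eqref{eq:log}, $\OPT\le2F+(1+\ln(4d))F$.
\end{proof}

\end{document}
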